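\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\etal}{{\it et al.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\qbase}{\overline{\mathbf{q}}}
\newcommand{\rvec}{\mathbf{r}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\mvec}{\mathbf{m}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\Out}{\mathcal{Y}}
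\newcommand{\Law}{\mathcal{D}}

\begin{document}
\title{Randomized Market Scoring Rules\\
for Traders with Private Budgets and Risk Attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fortnow and Sami showed that, with three or more outcomes and under mild
conditions, no market scoring rule always makes budget-limited traders move
the price straight towards their beliefs, or even reveal them. Their remedy
assumes risk neutrality and a deposit that cannot be borrowed. We remove both
assumptions by means of a lottery drawn at settlement. Our traders have
private budgets and utility functions, have no outside stake in the outcome or
the lottery, and visit the market once, possibly under many identities.

We construct a randomized scoring rule, quadratic in expectation, under which
every trader with concave utility moves the price straight towards her belief.
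Adding a fee paid in lottery form keeps this property and makes honest
reporting stochastically dominant. The resulting market is sybilproof, its
loss is bounded for every draw, and its terms depend only on the current
price. Every trader whose utility has a positive derivative at zero reveals
her exact probability vector or, for a bounded vector outcome, her mean.
In dimension $d$, the randomization multiplies the Lipschitz constant of the
quadratic score by a factor of order $d$. For outcomes in a ball, and rules
that are almost surely differentiable at its center, we show that
straight-line movement requires this factor.
\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction market aggregates information by letting each trader learn from
the trades made before hers. Hanson's market scoring rule~\cite{Hanson}
achieves this with a bounded subsidy. A risk-neutral trader with unlimited
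funds moves the price to her belief, and the next trader starts from there.
Actual traders stop short of their beliefs, for reasons that nobody else
observes. Consider three traders who hold the same belief about a
four-candidate election:
\begin{itemize}
\item The first maximizes her expected profit, but cannot lose more than
  \$100.
\item The second also has \$100, and can borrow any amount that she is
  certain to repay out of her trade.
\item The third is wealthy but risk-averse, to a degree known only to her.
\end{itemize}
We would like each of them to move the price along the line to this belief,
as far as she cares to go. We would also like later traders to learn exactly
what the belief was.

Fortnow and Sami~\cite{FS} proved that a market scoring rule fails on both
counts for the first trader, if there are at least three outcomes and the
scores are differentiable and quasiconcave. Their Scaled Scoring Mechanism
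handles this trader by scaling her score in proportion to a deposit. They
observed that the second trader undermines the deposit, and asked for other
mechanisms. For the third trader, Dimitrov, Sami and Epelman~\cite{DSE} gave a
mechanism whose rewards shrink exponentially with the number of traders, and
proved that this is unavoidable under their axioms. Can one market serve all
three traders, with a bounded subsidy and on terms that do not worsen as more
traders arrive?

We show that it can. Throughout, traders maximize expected utility, have no
outside stake, and are myopic: each visits the market once, although she may
then make any number of consecutive trades under different identities.

We first show, in section~\ref{sec:deterministic}, why randomization is
needed. With private budgets, a deterministic mechanism in which payoffs do
not depend on later trades can identify beliefs only by offering riskless
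profits.

In section~\ref{sec:ramp}, we construct the {\em ramp scoring rule}. It is a
randomized rule whose expectation is the quadratic rule, and it is used in an
ordinary, path-independent market scoring rule. Every trader with concave
utility, whatever her budget, moves the price to a mixture of the old price
and her belief. Thus the property that Fortnow and Sami proved impossible for
deterministic rules can be had for all risk-averse traders at once. This holds
for multi-outcome events and for the means of bounded multidimensional
outcomes.

The direction of a trade does not tell us how far away the belief is. In
section~\ref{sec:mechanism}, we obtain the belief itself by charging a fee in
the form of a lottery, which the trader designs around a forecast. Our main
result, Theorem~\ref{thm:main}, shows that any sequence of trades containing a
false forecast is strictly stochastically dominated by one honest trade, or by
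not trading. The mechanism keeps straight-line movement and bounded loss, and
needs no deposit. The fee creates no bid-ask spread for a trader whose utility
has a positive derivative at zero. If such traders are Bayesians with
conditionally independent information about a finite event, the market
computes the full-information posterior exactly.

These properties have a cost. In dimension $d$, the Lipschitz constant of the
ramp rule, which is the budget needed per unit of price movement, is of order
$d$ times that of the quadratic rule. In section~\ref{sec:lower}, we show that
for outcomes in a ball this is optimal within a factor of $8$, among
randomizations of the quadratic rule that are almost surely differentiable at
the center. We review related work in section~\ref{sec:related}, set up the
model in section~\ref{sec:model}, and close with extensions and limitations in
section~\ref{sec:discussion}.

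\subsection{Related Work}\label{sec:related}
Devanur \etal~\cite{DDHP} characterized optimal budget-limited trades in
cost-function markets, and recovered the impossibility result of~\cite{FS}
from this characterization. Budget limits also appear in the work of Abernethy
\etal~\cite{AKLS}, Frongillo and Waggoner~\cite{FW}, and Nueve and
Waggoner~\cite{NW}. Chakraborty and Das~\cite{CD} showed that, for binary
events, risk-averse traders make a market scoring rule act as an opinion pool.
All of these mechanisms are deterministic.

Paying in lottery tickets is the classical way to elicit a probability from a
single agent with unknown utility~\cite{Allen,Karni,HO}. See Liu and
Saona~\cite{LS} for the limits of deterministic rules. Chen, Liu and
Wang~\cite{CLW} use lotteries and randomly generated surrogate outcomes in
one-shot wagering. The closest sequential mechanism is that of Dimitrov
\etal~\cite{DSE}. We do not claim to satisfy their axioms. Our traders choose
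their own stakes and must accept some risk of loss, and the reward we
guarantee scales with a trader's own risk tolerance. Our result shows that,
with this freedom, unknown risk attitudes do not force rewards to decay with
the number of traders.

Several of our ingredients are borrowed. The ramp rule is a smoothed and
randomly projected form of the representation of scoring rules as mixtures of
threshold bets~\cite{Schervish}. Its effect parallels the fact that investors
facing elliptical returns hold the same risky portfolio~\cite{OR}. Fees
proportional to worst-case loss were used for a different purpose by Freeman,
Lahaie and Pennock~\cite{FLP}. Lemma~\ref{lemma:rearrange} is the
Neyman--Pearson argument, in the form used by Dybvig~\cite{Dybvig} for
portfolio choice. The last step of Lemma~\ref{lemma:spherical} is Eaton's
characterization of spherical distributions~\cite{Eaton}.

\section{Model}\label{sec:model}
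\paragraph*{Outcomes and Beliefs}
The outcome is a vector $Y$ in a compact subset $\Out$ of the closed Euclidean
unit ball of $\R^d$. Prices and forecasts lie in the convex hull $K$ of
$\Out$. A trader has a distribution $P$ on $\Out$. The market seeks its mean
$\pvec\in K$, which we call her {\em belief}. For an event with $k$ outcomes,
we take $d=k$ and let $\Out$ be the standard basis
$\{\evec_1,\ldots,\evec_k\}$, so that $\pvec$ is her entire probability
vector. For a location, or a list of binary events, $Y$ is the rescaled vector
of coordinates. We do not assume that these are independent.

\paragraph*{Randomized Scoring Rules}
After the outcome $\yvec$ is revealed, the market maker makes a random draw
whose law may depend on $\yvec$. {\em The same draw settles all trades.} We
write $\Prob_\yvec$ and $\E_\yvec$ for probability and expectation given
$Y=\yvec$, and $\Prob_P$ and $\E_P$ when $Y$ has distribution $P$. A
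{\em randomized scoring rule} assigns to each price $\qvec$ a score
$S(\qvec)$, which is a function of the outcome and the draw. In the
corresponding market scoring rule, moving the price from $\qbase$ to $\qvec$
pays $S(\qvec)-S(\qbase)$.

\paragraph*{Budgets and Risk Attitudes}
A trader has a private type $(P,b,u)$. Her budget is $b\in(0,\infty)$. Her
utility for her net payoff is a continuous, strictly increasing function
$u:[-b,\infty)\to[-\infty,\infty)$ with $u(0)=0$. We allow $u(-b)=-\infty$ so
as to include logarithmic utility. We call her {\em risk-averse} if $u$ is
concave; this includes risk neutrality.

\begin{definition}
A payoff is {\bf affordable} with budget $b$ if, under every outcome, it is
almost surely at least $-b$. The {\bf natural budget} $\nb(\qbase,\qvec)$ is
the least $b\ge0$ with which $S(\qvec)-S(\qbase)$ is affordable.
\end{definition}

For deterministic rules this is the natural budget of~\cite{FS}. A {\em plan}
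is a finite, possibly empty, sequence of consecutive trades. It is
{\em optimal} if its total payoff is affordable and has the largest expected
utility among such plans. Only the total is constrained, so a trader may net
the positions of her identities and borrow whatever she is sure to repay.
Because the empty plan is available, an optimal plan has expected utility at
least $0$.

\paragraph*{Stochastic Dominance}
A payoff $X$ {\em dominates} $X'$ under $P$ if
$\Prob_P(X>x)\ge\Prob_P(X'>x)$ for all $x$. It does so {\em strictly} if, in
addition, the two laws differ. Dominance gives $\E_Pu(X)\ge\E_Pu(X')$. Strict
dominance gives strict inequality whenever the right side is finite.

In the mechanisms that we construct, payoffs depend on the outcome only
through the draw, and the laws of the draw under different outcomes have the
same null sets. There, a payoff that dominates an affordable payoff is itself
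affordable.

\section{An impossibility result for deterministic
mechanisms}\label{sec:deterministic}
Consider an event with $k\ge2$ outcomes, and fix the history of a market. A
deterministic mechanism offers the next trader a set of messages, which cannot
depend on her private type. Each message yields a payoff vector in $\R^k$. A
message may contain a forecast, a claimed budget, or anything else. The
following argument is in the spirit of the insensitivity theorem
of~\cite{FS}, but needs no scoring rule and no smoothness.

\begin{theorem}\label{thm:deterministic}
Suppose that a risk-neutral trader, with some budget and a full-support belief
$\pvec$, has an optimal message whose payoff vector $\xvec$ has a negative
entry. Then there are a budget $b>0$ and a nondegenerate segment of beliefs
such that this message is optimal for every risk-neutral trader with budget
$b$ and a belief in the segment.
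\end{theorem}
\begin{proof}
Let $x_j$ be a smallest entry of $\xvec$, and let $b=-x_j$. This is at most
the original budget, so $\xvec$ is still optimal for $\pvec$ with budget $b$.
For $0\le t\le p_j$, let $\pvec_t=(\pvec-t\evec_j)/(1-t)$. If $\xvec'$ is on
offer and affordable with budget $b$, then $x'_j\ge x_j$, and so
\[
 (1-t)\,\pvec_t\cdot(\xvec'-\xvec)=\pvec\cdot(\xvec'-\xvec)-t(x'_j-x_j)\le0 .
\]
Thus $\xvec$ is optimal for every $\pvec_t$.
\end{proof}

Suppose, then, that no message is optimal for two different beliefs. The
optimal payoff vectors of risk-neutral traders with full-support beliefs must
be nonnegative. For a fixed budget they must also be distinct, so at most one
of them is zero. The mechanism therefore offers riskless profits to traders
who know nothing.

\section{A randomized scoring rule with straight-line trades}\label{sec:ramp}
Fix a liquidity parameter $L>0$, and let $\clip(x)=\max\{-1,\min\{x,1\}\}$.
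When the outcome $\yvec$ is revealed, the {\em ramp scoring rule} proceeds as
follows:
\begin{enumerate}
\item Draw $\eta$ uniformly from the unit sphere of $\R^d$, and independently
  draw $s$ uniformly from $[-2,2]$.
\item Draw a sign $\sigma\in\{-1,1\}$ with mean $(\eta\cdot\yvec-s)/4$.
\item Give each price $\qvec$ the score
  $S(\qvec)=L\,\sigma\,\clip(\eta\cdot\qvec-s)$.
\end{enumerate}
Each sign has probability at least $1/8$, so the null sets do not depend on
$\yvec$. The probabilities are affine in $\yvec$, so under $P$ the sign has
conditional mean $(\eta\cdot\pvec-s)/4$.

We first show that the whole distribution of a trade's payoff is determined by
two numbers. Let $A$ be distributed as $|\eta_1|$, so that $0\le A\le1$ and
$\E A^2=1/d$. For $0\le\rho\le2$ and $|\theta|\le2$, let $\Law(\rho,\theta)$
be the law of a random variable $D$ with tails
\begin{equation}\label{eq:tails}
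 \Prob(\pm D>Lt)=\frac18\,\E\left[\left(1\pm\frac{A\theta}{4}\right)
   (2+A\rho-2t)\,\one\{A\rho>t\}\right],\qquad t\ge0 .
\end{equation}
At $t=0$ the two tails sum to at most $\E(2+A\rho)/4\le1$, and the remaining
mass is placed at $0$.

\begin{lemma}\label{lemma:law}
Consider a move from $\qbase$ to $\qvec=\qbase+\rho\vvec$, where $\rho>0$ and
$|\vvec|=1$. Under $P$, the payoff $D=S(\qvec)-S(\qbase)$ has law
$\Law(\rho,\theta)$, where $\theta=\vvec\cdot(\pvec-\qbase)-\rho/2$.
\end{lemma}
\begin{proof}
Let $\mvec=(\qbase+\qvec)/2$, so that $\theta=\vvec\cdot(\pvec-\mvec)$ and
$|\theta|\le2$. Let $A=|\eta\cdot\vvec|$, let $\sigma'$ be the sign of
$\eta\cdot\vvec$, and let $w=s-\eta\cdot\mvec$. Then $D=L\sigma\sigma'g$,
where $g$ is the length of $[-A\rho/2,A\rho/2]\cap[w-1,w+1]$. Since
$A\rho\le2$,
\[
 g=\min\{A\rho,\ (1+A\rho/2-|w|)^+\}.
\]
Fix $\eta$ and $t\ge0$. The event $g>t$ is empty unless $A\rho>t$, in which
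case it is the event $|w|<1+A\rho/2-t$. All the corresponding values of $s$
lie in $[-2,2]$, because
\[
 |\eta\cdot\mvec|+A\rho/2=\max\{|\eta\cdot\qbase|,|\eta\cdot\qvec|\}\le1 .
\]
The event thus has probability $(2+A\rho-2t)/4$, and $w$ has mean zero on it.
On this event, $\sigma\sigma'$ therefore has mean
$\sigma'\eta\cdot(\pvec-\mvec)/4$. Given $\eta\cdot\vvec$, the component of
$\eta$ orthogonal to $\vvec$ has mean zero. Averaging over that component
replaces $\sigma'\eta\cdot(\pvec-\mvec)$ by $A\theta$, which
gives~(\ref{eq:tails}).
\end{proof}

The lower tail in~(\ref{eq:tails}) is positive exactly when $t<\rho$, so
\begin{equation}\label{eq:nb}
 \nb(\qbase,\qvec)=L\,|\qvec-\qbase| .
\end{equation}
Integrating the tails gives, for $D$ with law $\Law(\rho,\theta)$ and $t\ge0$,
\begin{equation}\label{eq:stoploss}
 \E(\pm D-Lt)^+=\frac{L(2-t)}{8}\,
   \E\left[\left(1\pm\frac{A\theta}{4}\right)(A\rho-t)^+\right].
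\end{equation}
Subtracting the two cases at $t=0$ gives the mean. The bound $|D|\le LA\rho$
from the proof controls the second moment, which does not depend on $\theta$:
\begin{equation}\label{eq:moments}
 \E D=\frac{L\rho\theta}{8d},\qquad \E D^2\le\frac{L^2\rho^2}{d}.
\end{equation}

Next, we show that a trader should neither leave the line to her belief nor,
if she is risk-averse, travel farther than the distance to it.

\begin{lemma}\label{lemma:improve}
Let $\delta=|\pvec-\qbase|$, and consider an affordable move from $\qbase$ to
$\qvec$ of length $\rho>0$.
\begin{enumerate}
\item If $\rho\le\delta$ and $\qvec$ differs from
  $\qvec^\circ=\qbase+(\rho/\delta)(\pvec-\qbase)$, then the move to
  $\qvec^\circ$ strictly dominates the move to $\qvec$.
\item If $\rho>\delta$, then a risk-averse trader strictly prefers the move to
  $\pvec$.
\end{enumerate}
\end{lemma}
\begin{proof}
Raising $\theta$ raises the upper tails in~(\ref{eq:tails}), lowers the lower
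tails, and strictly raises the mean. It therefore gives a strictly dominating
law. By Cauchy--Schwarz, $\theta\le\delta-\rho/2$. When $\delta>0$, equality
holds only if $\vvec$ points towards $\pvec$. This proves the first part.

For the second part, let $D_x$ have law $\Law(x,\delta-x/2)$, for
$\delta\le x\le\rho$. Then $D_\rho$ dominates the payoff of the given move,
and $D_\delta$ has the law of the move to $\pvec$. Also, $\E u(D_\delta)$ is
finite, since $L\delta<b$. It suffices to show that
$\E u(D_\rho)<\E u(D_\delta)$.

Let $\kappa>0$ be a supergradient of $u$ at $0$. The function
$\gamma(z)=\kappa z-u(z)$ is convex, nonnegative, and zero at $0$. It is
therefore an integral, against nonnegative measures, of the functions
$(z-Lt)^+$ and $(-z-Lt)^+$ with $t\ge0$. We claim that $\E\gamma(D_x)$ is
nondecreasing in $x$. Terms with $t\ge2$ vanish, so by~(\ref{eq:stoploss}) it
is enough to check that
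\[
 \left(1\pm\frac{A(\delta-x/2)}{4}\right)(Ax-t)^+
\]
is nondecreasing in $x$. With the minus sign, both factors are nonnegative and
nondecreasing. With the plus sign, the derivative where $Ax>t$ is
$A(1+A\delta/4-Ax/4+t/8)$, which is nonnegative because $Ax\le2$.

On the other hand, $\E D_x=Lx(\delta-x/2)/(8d)$ is strictly decreasing for
$x\ge\delta$. Since $\E u(D_x)=\kappa\,\E D_x-\E\gamma(D_x)$, the result
follows.
\end{proof}

\begin{theorem}\label{thm:ramp}
The market scoring rule based on the ramp rule has the following properties:
\begin{enumerate}
\item The expected payoff of a move from $\qbase$ to $\qvec$ is
  $\frac{L}{16d}\left(|\pvec-\qbase|^2-|\pvec-\qvec|^2\right)$.
\item The market maker loses at most $2L$, for every sequence of trades, every
  outcome, and every draw.
\item Every risk-averse trader has an optimal plan, and each of her optimal
  plans ends at a price $\alpha\pvec+(1-\alpha)\qbase$ with $\alpha\in[0,1]$.
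\item For a risk-neutral trader with $\pvec\ne\qbase$, the weight is
  $\alpha=\min\{1,\,b/(L|\pvec-\qbase|)\}$, the largest that she can afford.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part is~(\ref{eq:moments}), because
$|\pvec-\qbase|^2-|\pvec-\qvec|^2=2\rho\theta$. The second holds because
payoffs telescope and $|S|\le L$. Telescoping also shows that a plan has the
payoff of a single move. By~(\ref{eq:nb}), the affordable prices form a
compact set. Expected utility is upper semicontinuous on it by Fatou's lemma,
so an optimum exists. Lemma~\ref{lemma:improve} places every optimum on the
segment from $\qbase$ to $\pvec$. The last part follows from the first part
and~(\ref{eq:nb}).
\end{proof}

The last part is the budget-constrained truthfulness property of~\cite{FS}.
Their impossibility proof uses the fact that one outcome remains the worst
case for an open set of moves. Here the worst case is a draw in which $\eta$
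is parallel to the move, so it changes whenever the direction does.

\section{A mechanism for exact elicitation}\label{sec:mechanism}
Under the ramp rule, a short move may come from a nearby belief, a small
budget, or a cautious trader. We therefore ask each trader for a forecast as
well, and we need to give her a reason to be honest. A bonus could be
collected repeatedly by false identities, so we use a fee. This raises a
difficulty. A fee that is quadratic in the length of a move can be avoided by
splitting the move, while a linear fee deters traders whose beliefs are close
to the price. Our fee is a lottery. Its value under a fixed reference measure
is linear in the length of the move, but the trader can make its true expected
cost quadratic.

A {\em ticket} is a pair $(\xi,T)$, with $\xi$ in the unit ball of $\R^d$ and
$T>0$. Under the reference measure $\nu$, the point $\xi$ is uniform in the
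ball, and $T$ is an independent exponential variable with mean $1$. For
$\rvec\in K$, define
\[
 \ell_\rvec(\xi)=1+\tfrac12\,\xi\cdot\rvec,\qquad
 G_\rvec(z)=\nu\big(T\ell_\rvec(\xi)\le z\big),\qquad
 U_\rvec=G_\rvec\big(T\ell_\rvec(\xi)\big).
\]
We have $\frac12\le\ell_\rvec\le\frac32$, and
$G_\rvec(z)=1-\E_\nu e^{-z/\ell_\rvec(\xi)}$ is an increasing bijection from
$(0,\infty)$ to $(0,1)$. We call $U_\rvec$ the {\em rank} of the ticket under
the forecast $\rvec$. Under $\nu$, it is uniform on $(0,1)$ for every $\rvec$.

A {\em fee schedule} is a bounded, nonincreasing, nonconstant function
$f:(0,1)\to[0,\infty)$. For example, $f=\beta\one_{(0,a)}$ is a promise to pay
$\beta$ if the rank is below $a$.

The {\em Lottery Fee Mechanism} has parameters $L>0$ and $\epsilon\in(0,1)$.
Its only state is the price, which starts at any $\qvec_0\in K$.
\begin{enumerate}
\item Trade $i$ publicly names a new price $\qvec_i\in K$ other than
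  $\qvec_{i-1}$, a forecast $\rvec_i\in K$, and a fee schedule $f_i$ with
  \begin{equation}\label{eq:fee}
    \int_0^1 f_i(a)\,da=\frac L2\,|\qvec_i-\qvec_{i-1}| .
  \end{equation}
\item When the outcome $\yvec$ is revealed, one coin is tossed for the whole
  market.
  \begin{enumerate}
  \item With probability $1-\epsilon$, the ramp rule is drawn, and each trade
    $i$ is paid $S(\qvec_i)-S(\qvec_{i-1})$. No fees are charged.
  \item With probability $\epsilon$, one ticket is drawn with density
    $T\ell_\yvec(\xi)$ with respect to $\nu$, and each trade $i$ is charged
    $f_i(U_{\rvec_i})$. No scores are paid.
  \end{enumerate}
\end{enumerate}
To draw the ticket, let $T$ be a sum of two independent exponentials with mean
$1$, pick $\xi'$ uniformly in the ball, and set $\xi=\pm\xi'$ with probability
$\ell_\yvec(\pm\xi')/2$. The density of the ticket is positive and affine in
$\yvec$, so under $P$ it is $T\ell_\pvec(\xi)$.

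A trader wants to place her fee on the tickets that she considers least likely
relative to $\nu$. Our first lemma says that her true belief ranks the tickets
in the right order. For a bounded measurable function $F\ge0$ of the ticket,
let $F^*$ be its nonincreasing rearrangement. This is a nonincreasing function
on $(0,1)$ whose law under Lebesgue measure is the law of $F$ under $\nu$.

\begin{lemma}\label{lemma:rearrange}
Under $P$, the payoff $-F^*(U_\pvec)$ dominates $-F$. It does so strictly
unless $F=F^*(U_\pvec)$ almost everywhere. Further,
$\Prob_P(U_\pvec<a)\le a^2$ for all $a\in(0,1)$.
\end{lemma}
\begin{proof}
Let $B$ be a set of tickets with $\nu(B)=a\in(0,1)$. The set
$B^*=\{U_\pvec<a\}$ has the same reference measure, and equals
$\{T\ell_\pvec<z\}$ for $z=G_\pvec^{-1}(a)$. Thus
\[
 \Prob_P(B)-\Prob_P(B^*)=\int(\one_B-\one_{B^*})(T\ell_\pvec-z)\,d\nu\ge0,
\]
since the integrand is nonnegative. As $\nu(T\ell_\pvec=z)=0$, equality forces
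$B=B^*$ up to a null set. The same conclusions are trivial when $a$ is $0$ or
$1$.

If $B=\{F>x\}$, then $B^*=\{F^*(U_\pvec)>x\}$ up to a null set, which proves
dominance. If the two laws agree, these sets agree up to null sets for every
rational $x$, so $F=F^*(U_\pvec)$ almost everywhere.

Finally, take $B=\{T<-\ln(1-a)\}$. Under $P$, the variable $T$ has density
$te^{-t}$, so $\Prob_P(B)=a+(1-a)\ln(1-a)\le a^2$.
\end{proof}

The next lemma shows that false forecasts cannot reproduce this order, even in
combination.

\begin{lemma}\label{lemma:identify}
Let $f_1,\ldots,f_n$ be fee schedules, and let $f$ be bounded and
nonincreasing. If $\sum_i f_i(U_{\rvec_i})=f(U_\pvec)$ almost everywhere, then
$\rvec_i=\pvec$ for every $i$.
\end{lemma}
\begin{proof}
Let $h_i=f_i\circ G_{\rvec_i}$ and $h=f\circ G_\pvec$. Let
$c_i=h_i(0+)-h_i(\infty)>0$ and $c=h(0+)-h(\infty)$. For all $\xi$ in a set
$\Xi$ of full measure,
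\begin{equation}\label{eq:identity}
 \sum_i h_i\big(t\ell_{\rvec_i}(\xi)\big)=h\big(t\ell_\pvec(\xi)\big)
 \quad\mbox{for almost every } t>0 .
\end{equation}
Letting $t\to0$ and $t\to\infty$ shows that $c=\sum_i c_i$. Frullani's formula
for bounded monotone functions states that
\[
 \int_0^\infty\big[h(tx)-h(tx')\big]\frac{dt}{t}=-c\ln\frac{x}{x'}
 \qquad(x,x'>0),
\]
and likewise for each $h_i$. Subtract the identities~(\ref{eq:identity}) for
two points of $\Xi$, and integrate against $dt/t$. We find that
\[
 \sum_i c_i\ln\ell_{\rvec_i}(\xi)-c\ln\ell_\pvec(\xi)
\]
is constant on $\Xi$, and hence, by continuity, on the ball. Its gradient and
Laplacian at $\xi=0$ vanish, which gives $\sum_i c_i\rvec_i=c\pvec$ and
$\sum_i c_i|\rvec_i|^2=c|\pvec|^2$. Therefore
$\sum_i c_i|\rvec_i-\pvec|^2=0$.
\end{proof}

Call a plan {\em honest} if all its forecasts equal $\pvec$. Call it
{\em direct} if the lengths of its moves add up to the distance between its
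first and last prices. We can now prove the main result.

\begin{theorem}\label{thm:main}
At every price $\qbase$, and for every type $(P,b,u)$ in the model of
section~\ref{sec:model}, the Lottery Fee Mechanism has the following
properties:
\begin{enumerate}
\item\label{prop:sybil} Myopic sybilproofness: Every plan is dominated by an
  honest plan that has the same final price and at most one trade. The
  dominance is strict unless the original plan is honest and direct.
\item\label{prop:honest} Strict truthfulness: An optimal plan exists, and
  every optimal plan is honest and direct.
\item\label{prop:participate} Full revelation: If $u'(0)$ exists and is
  positive, and $\pvec\ne\qbase$, then the empty plan is not optimal. So the
  belief of any trader with $u'(0)>0$ is her forecast if she trades, and is
  $\qbase$ if she does not.
\item\label{prop:line} Straight-line movement: If $u$ is concave, every
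  optimal plan ends at a price $\alpha\pvec+(1-\alpha)\qbase$ with
  $\alpha\in[0,1]$.
\item\label{prop:loss} Limited loss: The market maker loses at most $2L$, for
  every sequence of trades, every outcome, and every draw.
\item\label{prop:reward} No decay of rewards: Suppose that
  $\epsilon\le1/(d+1)$, and that for some $\tau\in(0,b]$ we have
  $u(x)\ge x-x^2/\tau$ whenever $|x|\le\tau$. Let $M=\min\{L,\tau/64\}$. Then
  the optimal expected utility is at least
  \[
    \frac{M}{64d}\,|\pvec-\qbase|^2 .
  \]
  If also $u$ is concave and $\pvec\ne\qbase$, then $\alpha\ge M/(8L)$.
\end{enumerate}
\end{theorem}

The number $\tau$ measures risk tolerance. We may take $\tau=b$ for $u(x)=x$,
and $\tau=b/2$ for $u(x)=b\ln(1+x/b)$. Some $\tau>0$ works for every utility
that is twice differentiable at $0$ and scaled so that $u'(0)=1$.

\medskip
\begin{proof}
Write $\delta=|\pvec-\qbase|$.

(\ref{prop:sybil}): Consider a plan with trades $(\qvec_i,\rvec_i,f_i)$ for
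$i=1,\ldots,n$, where $n\ge1$ and $\qvec_0=\qbase$. With probability
$1-\epsilon$ its payoff is $S(\qvec_n)-S(\qbase)$. Otherwise its payoff is
$-F$, where $F=\sum_i f_i(U_{\rvec_i})$. All ranks are uniform under $\nu$, so
\[
 \int_0^1F^*(a)\,da=\int F\,d\nu=\frac L2\sum_i|\qvec_i-\qvec_{i-1}| .
\]
For each $\xi$, the limits of $F$ as $T\to0$ and as $T\to\infty$ are
$\sum_i f_i(0+)$ and $\sum_i f_i(1-)$. These differ, so $F^*$ is not constant.
Let
\[
 \lambda=\frac{|\qvec_n-\qbase|}{\sum_i|\qvec_i-\qvec_{i-1}|}\in[0,1].
\]
If $\lambda>0$, replace the plan by the single trade
$(\qvec_n,\pvec,\lambda F^*)$, which satisfies~(\ref{eq:fee}). If $\lambda=0$,
replace it by the empty plan. The score is unchanged, and the fee becomes
$\lambda F^*(U_\pvec)\le F^*(U_\pvec)$. By Lemma~\ref{lemma:rearrange}, the
new plan dominates the old one. If the dominance is not strict, then
$\lambda=1$ and $F=F^*(U_\pvec)$ almost everywhere. The old plan is then
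direct, and it is honest by Lemma~\ref{lemma:identify}.

(\ref{prop:honest}): By part~(\ref{prop:sybil}), every optimal plan is honest
and direct, and it suffices to find a best honest plan with at most one trade.
Consider all pairs $(\qvec,f)$ such that $\qvec\in K$, $L|\qvec-\qbase|\le b$,
and $f:(0,1)\to[0,b]$ is nonincreasing with integral $L|\qvec-\qbase|/2$.
By~(\ref{eq:nb}), the pairs with nonconstant $f$ are exactly the affordable
honest trades, and $(\qbase,0)$ is the empty plan. The objective is
\[
 (1-\epsilon)\,\E_Pu\big(S(\qvec)-S(\qbase)\big)
   +\epsilon\,\E_Pu\big(-f(U_\pvec)\big).
\]
By Helly's selection theorem, a maximizing sequence has a subsequence along
which $\qvec$ converges and $f$ converges pointwise. The limit satisfies the
constraints, by bounded convergence. The integrands are at most $u(2L)$, so by
Fatou's lemma the limit is a maximizer. Its value is at least $0$.

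It remains to rule out a maximizer with $\qvec\ne\qbase$ and constant
$f\equiv\phi$. In that case $0<\phi\le b/2$. For small $a$, raise $f$ to
$3\phi/2$ on $(0,a)$ and lower it to $\phi/2$ on $(1-a,1)$. This preserves the
constraints. By Lemma~\ref{lemma:rearrange}, $U_\pvec$ falls in the first
interval with probability at most $a^2$, and in the second with probability at
least $1-(1-a)^2\ge a$. The objective therefore changes by at least
\[
 \epsilon a\big[u(-\phi/2)-u(-\phi)\big]
  -\epsilon a^2\big[u(-\phi)-u(-3\phi/2)\big].
\]
This is positive for small $a$, a contradiction.

(\ref{prop:participate}): Fix $\beta\in(0,b]$ with $u(-\beta)$ finite, and let
$0<\rho\le\min\{\delta,\beta/L\}$. Consider the honest trade that moves a
distance $\rho$ towards $\pvec$, with $f=\beta\one_{(0,a)}$ and
$a=L\rho/(2\beta)$. It is affordable. Let $D$ be its score difference. By
Lemma~\ref{lemma:rearrange} and~(\ref{eq:moments}), its expected utility is at
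least
\begin{equation}\label{eq:trial}
 (1-\epsilon)\,\E_Pu(D)-\epsilon\,|u(-\beta)|
   \left(\frac{L\rho}{2\beta}\right)^2,
 \qquad\mbox{where }\ \E_PD\ge\frac{L\rho\delta}{16d}.
\end{equation}
Since $|D|\le L\rho$, we have $\E_Pu(D)=u'(0)\,\E_PD+o(\rho)$ as $\rho\to0$.
So the expected utility is positive for small $\rho$.

(\ref{prop:line}): By part~(\ref{prop:sybil}), we need only consider an
optimal single trade $(\qvec,\pvec,f)$. Let $\rho$ be its length. If
$\rho\le\delta$ and $\qvec$ is off the segment, replace $\qvec$ by
$\qvec^\circ$ and keep $f$. If $\rho>\delta$, replace $\qvec$ by $\pvec$ and
$f$ by $(\delta/\rho)f$, or use the empty plan if $\delta=0$. In each case the
new plan is valid and affordable, and its fee is no larger. By
Lemma~\ref{lemma:improve}, its score has strictly larger expected utility.
This contradicts optimality.

(\ref{prop:loss}): The scores telescope to at most $2L$, and fees are
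nonnegative.

(\ref{prop:reward}): We may assume that $\delta>0$. Use~(\ref{eq:trial}) with
$\beta=\tau$ and $\rho=M\delta/L$. This is allowed, because $M\le L$ and
$M\delta\le\tau/32$. We have $|u(-\tau)|\le2\tau$ and
$\epsilon\le(1-\epsilon)/d$. By~(\ref{eq:moments}), the expected utility is at
least
\[
 (1-\epsilon)\left(\frac{M\delta^2}{16d}-\frac{M^2\delta^2}{d\tau}\right)
   -\epsilon\,\frac{M^2\delta^2}{2\tau}
 \ \ge\ \frac{(1-\epsilon)M\delta^2}{d}\left(\frac1{16}-\frac{2M}{\tau}\right)
 \ \ge\ \frac{M\delta^2}{64d}.
\]
If $u$ is concave, the hypothesis forces its supergradient at $0$ to be $1$,
so $u(x)\le x$. By~(\ref{eq:moments}), a plan that moves a fraction $\alpha$
of the way to $\pvec$ then has expected utility at most
$L\alpha\delta^2/(8d)$. Comparing the two bounds gives $\alpha\ge M/(8L)$.
\end{proof}

Since the forecasts are public, information passes from trader to trader even
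when the price hardly moves.

\begin{corollary}\label{cor:aggregate}
Let Bayesian traders $1,\ldots,m$, with a common prior, forecast an event with
finitely many outcomes. Each visits once, in this order, sees the earlier
plans, and chooses an optimal plan. Suppose that their pieces of private
information $I_1,\ldots,I_m$, which include their budgets and utilities, are
independent given the outcome. Suppose also that every utility has a positive
derivative at $0$. Then the belief revealed by trader $i$ is almost surely the
posterior given $I_1,\ldots,I_i$.
\end{corollary}
\begin{proof}
Call this posterior $\pi_i$, and let $\pi_0$ be the prior. By induction, the
history $H$ seen by trader $i$ determines $\pi_{i-1}$. By Bayes' rule and
conditional independence, $\pi_i$ is a function of $\pi_{i-1}$ and $I_i$, and
hence of $(H,I_i)$. In turn, $(H,I_i)$ is a function of $I_1,\ldots,I_i$ and
any independent randomness used to break ties. By the tower rule, her belief
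is $\pi_i$. She reveals it, by parts~(\ref{prop:honest})
and~(\ref{prop:participate}) of Theorem~\ref{thm:main}.
\end{proof}

\section{A lower bound for straight-line scoring rules}\label{sec:lower}
The quadratic score $-|\yvec-\qvec|^2$ is $4$-Lipschitz in $\qvec$. To match
it in expectation, the ramp rule needs $L=16d$. We now show that growth with
the dimension cannot be avoided.

Suppose that $K$ has dimension at least $2$, and let $\qbase$ be a point of
its relative interior. We work within the affine hull of $K$. Consider any
randomized scoring rule such that:
\begin{enumerate}
\item[(a)] $\E_\yvec[S(\qvec)-S(\qbase)]=|\yvec-\qbase|^2-|\yvec-\qvec|^2$ for
  all $\yvec\in\Out$ and $\qvec\in K$.
\item[(b)] Under each outcome, $S$ is almost surely $L$-Lipschitz, and almost
  surely differentiable at $\qbase$.
\item[(c)] In the market scoring rule at price $\qbase$, every risk-averse
  trader has an optimal move that ends on the segment from $\qbase$ to her
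  belief.
\end{enumerate}
The ramp rule with $L=16d$ satisfies all three conditions. Let
$Z=\nabla S(\qbase)$. Then $|Z|\le L$, and bounded convergence gives
$\E_\yvec Z=2(\yvec-\qbase)$. We first show that the uniformly random
direction in the ramp rule is forced.

\begin{lemma}\label{lemma:spherical}
Assume (a)--(c). Under every finitely supported distribution $P_0$ with mean
$\qbase$, the law of $Z$ is invariant under orthogonal transformations.
\end{lemma}
\begin{proof}
Translate so that $\qbase=0$. Fix orthonormal vectors $\vvec,\vvec'$, and let
$W=Z\cdot\vvec$ and $W'=Z\cdot\vvec'$. For small $c>0$, there are finitely
supported distributions with means $c\vvec$ and $-c\vvec$. Let $P_1$ mix them
with weights $2/3$ and $1/3$. Let $P=(1-\lambda)P_0+\lambda P_1$, with
$0<\lambda<1$. The mean of $P$ is a positive multiple of $\vvec$, and $P$
gives positive weight to an outcome $\yvec^-$ with $\yvec^-\cdot\vvec<0$.
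Hence $\E_PW>0$, $\E_PW'=0$, and $\Prob_P(W<0)>0$.

We claim that, for every continuous, positive, nonincreasing function $g$ on
$[-L,L]$,
\begin{equation}\label{eq:foc}
 \E_P[Wg(W)]=0\quad\Longrightarrow\quad\E_P[W'g(W)]=0 .
\end{equation}
Extend $g$ to $\R$ with the same properties, so that it is integrable at
$+\infty$. Let $u(x)=\int_0^xg$. This utility is concave and bounded above,
and tends to $-\infty$ as $x\to-\infty$. The function
$\Phi(\zvec)=\E_Pu(Z\cdot\zvec)$ is concave and differentiable. The hypothesis
of~(\ref{eq:foc}) says that $t\mapsto\Phi(t\vvec)$ is maximized at $t=1$.

Consider the trader with distribution $P$, budget $2L$, and utility
$x\mapsto u(nx)$. She can afford every move, and by (c) she has an optimal
price $t_n\vvec/n$ with $t_n\ge0$. Her expected utility is nonnegative.
Applying (a) and Jensen's inequality under the outcome $\yvec^-$ gives
\[
 0\le P(\yvec^-)\,u(2t_n\,\yvec^-\cdot\vvec)+\sup u .
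\]
So the $t_n$ are bounded, and a subsequence converges to some $t$. For any
$\zvec$, the price $\zvec/n$ is available when $n$ is large. Comparing it with
the optimum, and using (b) and bounded convergence, we get
$\Phi(\zvec)\le\Phi(t\vvec)\le\Phi(\vvec)$. Thus
$\nabla\Phi(\vvec)=\E_P[Zg(W)]=0$, which proves~(\ref{eq:foc}).

By the intermediate value theorem, there is a $\kappa>0$ with
$\E_P[We^{-\kappa W}]=0$. Given a smooth function $\psi$, let
$\tilde\psi=\psi-\E_P[W\psi(W)]/\E_PW$, so that $\E_P[W\tilde\psi(W)]=0$.
Then~(\ref{eq:foc}) applies to $g(x)=e^{-\kappa x}+a\tilde\psi(x)$, both for
$a=0$ and for small $a>0$. Subtracting, and using $\E_PW'=0$, gives
$\E_P[W'\psi(W)]=0$. Letting $\lambda\to0$ gives the same identity under
$P_0$.

Now take $\psi(x)=\cos tx$ and $\psi(x)=\sin tx$. The characteristic function
of $Z$ under $P_0$ has zero derivative at $t\vvec$ in the direction $\vvec'$,
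for all $t$ and all orthonormal $\vvec,\vvec'$. It is therefore constant on
spheres about the origin, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume (a)--(c).
\begin{enumerate}
\item If $\Out$ is the unit ball of $\R^d$ with $d\ge2$, and $\qbase=0$, then
  $L\ge2d$.
\item If the event has $k\ge3$ outcomes and $\qbase$ is uniform, then
  $L\ge0.9\sqrt{k/\ln k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $\mu$ be the uniform distribution on the unit sphere.
For each outcome $\yvec$, define measures on the sphere by
\[
 m_\yvec(B)=\E_\yvec\big[\,|Z|\,\one\{Z\ne0,\ Z/|Z|\in B\}\big],\qquad
 n_\yvec=m_\yvec-(\E_\yvec|Z|)\,\mu .
\]
Then $n_\yvec\ge-L\mu$ and $\int\zeta\,dn_\yvec(\zeta)=2\yvec$. By
Lemma~\ref{lemma:spherical}, $\sum_\yvec P_0(\yvec)\,n_\yvec=0$ for every
finitely supported $P_0$ with mean zero.

Taking $P_0$ uniform on $\pm\yvec$ gives $n_{-\yvec}=-n_\yvec$, and hence
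$-L\mu\le n_\yvec\le L\mu$. Next, take weights proportional to $1$ on $\yvec$
and to $|y_j|$ on $-\mathrm{sign}(y_j)\evec_j$ for each $j$. This gives
$n_\yvec=\sum_jy_jn_{\evec_j}$. Let $h_j$ be the density of $n_{\evec_j}$ with
respect to $\mu$, and let $h=(h_1,\ldots,h_d)$. For each $\yvec$ in the ball,
$|\yvec\cdot h|\le L$ almost everywhere. Using a countable dense set of
$\yvec$, we get $|h|\le L$ almost everywhere. Therefore
\[
 2d=\sum_j\int\zeta_j\,dn_{\evec_j}(\zeta)
   =\int\zeta\cdot h(\zeta)\,d\mu(\zeta)\le L .
\]

For the second part, let $P_0$ be uniform. By Lemma~\ref{lemma:spherical}, we
may write $Z=|Z|\zeta$, with $\zeta$ uniform on the unit sphere of a
$(k-1)$-dimensional space. The $k$ variables $\zeta\cdot(\evec_j-\qbase)$ sum
to zero, so their maximum is nonnegative. Each is subgaussian with variance
proxy $|\evec_j-\qbase|^2/(k-1)=1/k$. The standard maximal inequality gives
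\[
 \frac{2(k-1)}{k}=\E_{P_0}\big[Z\cdot(Y-\qbase)\big]
 \le L\,\E\max_j\zeta\cdot(\evec_j-\qbase)\le L\sqrt{\frac{2\ln k}{k}} .
\]
The left side is at least $4/3$, and the bound follows.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{Other scoring rules}
The lottery fee can be attached to any strictly proper market scoring rule
with finite natural budgets, such as the logarithmic rule on interior prices.
Replace the right side of~(\ref{eq:fee}) by $\nb(\qvec_{i-1},\qvec_i)/2$. The
natural budget satisfies the triangle inequality, so
part~(\ref{prop:sybil}) of Theorem~\ref{thm:main} holds with the same proof,
with lengths measured by $\nb$. Honest forecasts can thus be made dominant
without the noise that straight-line movement requires.

\paragraph{Beyond expected utility}
Part~(\ref{prop:sybil}) compares distributions of payoffs and does not mention
$u$. It applies to any trader who has a probabilistic belief and prefers
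stochastically larger payoffs. We used expected utility to show that optimal
plans exist, that traders participate and are rewarded, and that risk-averse
traders do not overshoot.

\paragraph{Limitations and directions for future work}
Our guarantees are myopic, as are those of~\cite{FS}. A trader who returns
after others have traded may gain by bluffing, which can happen even without
budget limits~\cite{Gaming}. We allow riskless borrowing, but not insurance
against the market's lottery. A trader who could exchange each payoff for its
conditional mean given the outcome would face a deterministic mechanism, to
which Theorem~\ref{thm:deterministic} applies. The incentive to forecast
honestly is strict, but it comes entirely from the fee, so it is weak when
$\epsilon$ or the trade is small.

For $k$ outcomes, the best Lipschitz constant under (a)--(c) at the uniform
price lies between $0.9\sqrt{k/\ln k}$ and $16k$, and we do not know its
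order. Also, Theorem~\ref{thm:lower} concerns market scoring rules, which are
path-independent. It remains open whether a more general mechanism can have
the properties of Theorem~\ref{thm:main} with no dependence on the dimension.

\end{document}
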